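\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dL}{d_{\mathrm{L}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large\bf Finite-Sample Valid Quadratic-Form Inference in Split-Plot Designs with Exchangeable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Quadratic-form tests for high-dimensional split-plot designs are usually calibrated by limit theorems that need normality or moment conditions. We ask whether the level can instead be guaranteed for every sample size and every error distribution, without an asymptotic loss of power. We consider exchangeable error vectors of any dimension, groups of at least two subjects, and hypotheses that are contrasts between groups. The number of nuisance mean vectors can then be almost half the number of subjects. The benchmark is the permutation test of an oracle who knows the errors.

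We construct a test that keeps its level in every finite sample. If the errors are i.i.d.\ and their standardized inner products have a bounded moment of some order above two, it asymptotically makes the oracle's decisions, up to an arbitrarily small margin and for any covariance spectrum. This holds for all the usual factorial contrasts as soon as the total sample size diverges. It can be achieved for \emph{all} contrasts if and only if the largest group size diverges. Modified tests need no moment condition if the average group size diverges, or if the weights of the statistic are evenly spread and every group has three subjects. In the latter case two subjects are not enough in general. The finite-sample guarantee uses a vanishing correction, which is defined by a finite-dimensional maximization and is not given in closed form.
\end{abstract}

\noindent{\bf Keywords:} Exchangeability, high dimensions, many small groups, permutation tests, repeated measures.

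\section{Motivation and Introduction}

Repeated measures studies often record many values on each subject, while the subjects are spread over many small groups. A method for such data should not depend on which is large: the number of groups $a$, the dimension $d$, or the group sizes $n_i$. It should also depend little on the error distribution, which can hardly be checked when $d$ is large and the groups are small.

For normal data, quadratic-form tests without a relation between dimension and sample size were developed by \citet{peb} for one group and by \citet{sp} for many groups. \citet{sattler} assumed a common covariance matrix in order to include many groups of bounded size, a setting studied for scalar responses by \citet{bathke} and \citet{ap}. He proposed one test for five asymptotic frameworks. Its critical value is designed for normal errors whose leading standardized eigenvalue tends to $0$ or $1$. For two large, possibly heteroscedastic groups, \citet{wx} removed all eigenvalue conditions under a fourth-moment assumption. \citet{as} treated many restrictions on a scalar heteroscedastic response. These guarantees are asymptotic and need moment conditions.

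A permutation test needs no moments and is exact. It applies directly, however, only if the null hypothesis makes the observations exchangeable. A main effect or an interaction leaves other effects unrestricted, and the permutation test of \citet{pbk} is then valid only asymptotically. Finite-sample results with nuisance parameters exist for scalar regression with exchangeable errors. The cyclic permutation test of \citet{lb} needs about $1/\alpha$ observations per nuisance parameter. \citet{www} test one coefficient with more than two observations per nuisance parameter and obtain detection rates, and \citet{guan} guarantees the level $2\alpha$. \citet{halk} uses sign changes in fixed-effect models with symmetric errors, at a design-dependent cost in efficiency. To our knowledge, no existing result combines distribution-free validity with the full power of the quadratic form for vector responses and many small groups.

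We show that this combination is possible when the homogeneity of the groups is taken to mean exchangeable errors. Our tests are valid for every exchangeable error law, every dimension and every sample size. The table lists the situations in which they also match an oracle permutation test asymptotically. The moment condition (M) and the notion of matching are defined in Sections~\ref{sec:model} and~\ref{sec:test}. Throughout, $n_i\ge2$ and $N=\sum_in_i\to\infty$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Group sizes & Contrasts & Error laws & Theorem\\\hline
arbitrary & all usual factorial contrasts & i.i.d.\ with (M) & \ref{thm:main}\\
$\max_in_i\to\infty$ & all & i.i.d.\ with (M) & \ref{thm:main}\\
$N/a\to\infty$ & all & all exchangeable & \ref{thm:nomom}\,a)\\
$n_i\ge3$ & evenly spread weights & all exchangeable & \ref{thm:nomom}\,b)\\\hline
\end{tabular}
\end{center}

The condition on the group sizes in the second row is necessary (Theorem~\ref{thm:nec}). In the last row, $3$ cannot be replaced by $2$ at levels below $1/9$.

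The main observation is that inner products between within-group differences reproduce the permutation variance of the statistic with relative error of order $N^{-1/2}$. This holds for \emph{every} configuration of error vectors, in every dimension. Applied to the large inner products alone, it shows that outliers which would spoil a resampling approximation cannot be hidden by the unknown group means.

Section~\ref{sec:model} describes the model. Section~\ref{sec:test} constructs the test, and Section~\ref{sec:sizes} examines the role of the group sizes. Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{Statistical Model and Hypotheses}\label{sec:model}

We observe $d$-dimensional vectors
\[
X_{i,j}=\mu_i+\eps_{i,j},\qquad j=1,\dots,n_i,\quad i=1,\dots,a,\qquad n_i\ge2 .
\]
The $N$ error vectors are \emph{exchangeable}: permuting the subjects does not change their joint law. The coordinates of one vector may depend on each other in any way, and no moments need exist. The model of \citet{sattler} is the case of i.i.d.\ $\mathcal N_d(0,\Sigma)$ errors.

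With $\mu=(\mu_1^\top,\dots,\mu_a^\top)^\top$ we test
\[
H_0:\ T\mu=0,\qquad T=T_W\otimes T_S,
\]
where $T_W=(t_{ir})\neq0$ and $T_S$ are orthogonal projections. We assume that $T_W$ is a \emph{contrast}, that is, $T_W\ind_a=0$. Write $J_a$ for the matrix of ones and $P_a=I_a-J_a/a$. Examples are
\begin{itemize}
\item[(a)] no group effect: $T=P_a\otimes J_d/d$;
\item[(b)] no interaction between group and time: $T=P_a\otimes P_d$;
\item[(c)] no interaction between time and a treatment with $a_1$ levels, averaged over $a_2$ strata: $T=P_{a_1}\otimes (J_{a_2}/a_2)\otimes P_d$.
\end{itemize}
By the \emph{usual factorial contrasts} we mean the contrasts $T_W$ that are Kronecker products of matrices $P_m$, $J_m/m$ and $I_m$. In (c) with $a_1=2$ and $n_i\equiv2$, there are $N/2-1$ nuisance mean vectors.

A pure time effect is not a contrast between groups. It has to be excluded, because a common shift can be absorbed into exchangeable errors. Requiring centred errors would not help \citep{bs}.

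We use the data only through $T_SX_{i,j}$, so we take $T_S=I_d$ from now on. The subjects are numbered $u=1,\dots,N$; note that $N\ge4$. Fix $\alpha\in(0,1/2)$. A test is \emph{valid} if it rejects with probability at most $\alpha$ for every $d$, every exchangeable error law and every $\mu$ in $H_0$.

Let $n_{\max}=\max_in_i$. The five frameworks of \citet{sattler} are
\begin{gather*}
\text{(I) } a\to\infty,\qquad \text{(II) } a,d\to\infty,\qquad \text{(III) } a,n_{\max}\to\infty,\\
\text{(IV) } d,n_{\max}\to\infty,\qquad \text{(V) } a,d,n_{\max}\to\infty .
\end{gather*}
All our limits are taken along an arbitrary sequence of designs with $N\to\infty$, which covers all five. The dimension and the error law may change with $N$.

Fix an exponent $p>2$, for instance $p=4$. Some statements about power use the following condition. No statement about validity does.
\begin{itemize}
\item[(M)] The errors are i.i.d.\ with mean zero and covariance matrix $\Sigma\ne0$, and
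\[
\E|\eps_1^\top\eps_2|^p\le\kappa^p\,\{\tr(\Sigma^2)\}^{p/2}
\]
for a constant $\kappa$ that does not depend on $N$.
\end{itemize}
Condition (M) holds for normal errors with any $\Sigma\neq0$. More generally, it holds with $\kappa=c^2$ if $\|x^\top\eps_1\|_{L^p}\le c\|x^\top\eps_1\|_{L^2}$ for all $x\in\R^d$. To see this, condition on $\eps_2$ and apply Minkowski's inequality to $\eps_2^\top\Sigma\eps_2$ in an eigenbasis of $\Sigma$.

\section{Test statistic and its asymptotics}\label{sec:test}

\subsection{The statistic and the oracle}

For a subject $u$ in group $i$ and a different subject $v$ in group $r$, put
\[
w_{uv}=\frac{t_{ir}}{n_in_r}\quad(i\ne r),\qquad w_{uv}=\frac{t_{ii}}{n_i(n_i-1)}\quad(i=r).
\]
Let $w_{uu}=0$ and $W=(w_{uv})$. As in \citet{cq}, we use the quadratic form without its diagonal,
\[
U=\sum_{u,v}w_{uv}X_u^\top X_v=\overline X^\top T\,\overline X-\sum_{i=1}^a\frac{t_{ii}}{n_i}\tr(\widehat\Sigma_i).
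\]
Here $\overline X$ is the vector of group means and $\widehat\Sigma_i$ is the sample covariance matrix of group $i$. The weights $w_{uv}$ sum to $t_{ir}/n_i$ as $v$ runs through group $r$. Hence $W$ has zero row sums, and with $\theta=T\mu$,
\begin{equation}\label{eq:dec}
U=\|\theta\|^2+2\sum_{i=1}^a\theta_i^\top\overline\eps_i+\sum_{u,v}w_{uv}\eps_u^\top\eps_v .
\end{equation}

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm. For i.i.d.\ errors with covariance matrix $\Sigma$, the null variance of $U$ is
\[
\sigma_0^2=2\|W\|^2\tr(\Sigma^2),\qquad \|W\|^2=\sum_{i\neq r}\frac{t_{ir}^2}{n_in_r}+\sum_i\frac{t_{ii}^2}{n_i(n_i-1)}.
\]
We write $G_0$ for the null law of $U/\sigma_0$.

For $T_W=P_a$ and $n_i\equiv n$, the numerator of the statistic of \citet{sattler} is $NU$. Under normality, its variance exceeds that of $N\overline X^\top T\overline X$ by a factor tending to $n/(n-1)$ as $a\to\infty$. The estimated centring is therefore not negligible for bounded groups, and we do not use the standardization of that paper.

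Let $\cU_N$ be the space of symmetric $N\times N$ matrices with zero diagonal and zero row sums, so that $W\in\cU_N$. The orthogonal projection onto $\cU_N$ of a symmetric matrix $A$ with zero diagonal is its U-centring \citep{sr},
\begin{equation}\label{eq:centre}
\widetilde A_{uv}=A_{uv}-\frac{A_{u\cdot}+A_{v\cdot}}{N-2}+\frac{A_{\cdot\cdot}}{(N-1)(N-2)},\qquad u\ne v,
\end{equation}
where a dot denotes summation. Let $B$ be the U-centring of the matrix with off-diagonal entries $\eps_u^\top\eps_v$. Under $H_0$ we have $U=\langle W,B\rangle$.

Let $\pi$ be a uniform random permutation and $B^\pi_{uv}=B_{\pi(u)\pi(v)}$. Given the errors, $\langle W,B^\pi\rangle$ has mean zero and variance
\begin{equation}\label{eq:var}
\sigma^2=\frac{2\|W\|^2\|B\|^2}{N(N-3)} .
\end{equation}
Let $G$ be the conditional law of $\langle W,B^\pi\rangle/\sigma$, with $G=\delta_0$ if $\sigma=0$. Let $q(\beta)=\inf\{x:G(x)\ge1-\beta\}$ be its upper $\beta$-quantile. An oracle who knows the errors can use the valid test $\ind\{U>\sigma q(\alpha)\}$. The statistician cannot, because the group means are unknown.

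We say that tests $\varphi_N$ \emph{match the oracle} along a sequence of error laws if, for every $\eta\in(0,\alpha)$,
\begin{equation}\label{eq:match}
\inf_{\mu}\Pb_\mu\Big(\ind\big\{U>\sigma[q(\alpha-\eta)+\eta]\big\}\le\varphi_N\le\ind\big\{U>\sigma[q(\alpha+\eta)-\eta]\big\}\Big)\to1 .
\end{equation}
The infimum runs over all $\mu\in\R^{ad}$, so \eqref{eq:match} compares the power at all alternatives at once. The margin $\eta$ allows for atoms and gaps of $G$.

\subsection{Estimating the oracle's distribution}

A \emph{cell} is a set of at least two subjects from one group. Given disjoint cells, define the residual of a subject $u$ in a cell $C$ by
\[
\widehat\eps_u=\sqrt{\tfrac{|C|}{|C|-1}}\,(X_u-\overline X_C)=\sum_{x\in C}R_{ux}X_x .
\]
The \emph{residual matrix} is indexed by the subjects in these cells. Its entry is $\widehat\eps_u^\top\widehat\eps_v$ if $u$ and $v$ lie in different cells, and $0$ otherwise. It has zero row sums and does not depend on $\mu$. We use two such matrices.

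First, split every group into cells of size $2$ or $3$, and let $\widehat B$ be the residual matrix. With $|A|_r=(N^{-2}\sum_{u,v}|A_{uv}|^r)^{1/r}$, define
\[
\widehat\sigma^2=\frac{2\|W\|^2\|\widehat B\|^2}{N(N-3)},\qquad \widehat\kappa=\frac{|\widehat B|_p}{|\widehat B|_2},
\]
where $\widehat\kappa=\infty$ if $\widehat B=0$. Every subject enters these two statistics.

The second matrix depends on the largest influence of a single subject,
\[
\rho=\max_u\Big(\sum_vw_{uv}^2\Big)^{1/2}\Big/\|W\|\le1 .
\]
Put $b=2$ if $\rho\le1/n_{\max}$, and $b=\max(2,\lfloor\sqrt{n_{\max}}\rfloor)$ otherwise. Take $\lfloor n_i/b\rfloor$ disjoint cells of size $b$ from group $i$. Let $M$ be the total number of these cells and $B^*$ their residual matrix. Draw $I_1,\dots,I_N$ independently and uniformly from their $Mb$ subjects. Let $\widehat G$ be the conditional law, given the data, of
\[
\widehat\sigma^{-1}\sum_{u,v}w_{uv}B^*_{I_uI_v}.
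\]
Here and for later estimators of $G$, we put $\widehat G=\delta_0$ if $\widehat\sigma=0$.

Our condition on the design is
\begin{equation}\tag{D}
\rho/n_{\max}\to0 .
\end{equation}
It holds for every contrast in frameworks (III)--(V). If $n_{\max}$ is bounded, then $\sum_rt_{ir}^2=t_{ii}$ shows that $\rho^2$ is of the order $\max_it_{ii}/\rank(T_W)$. This ratio equals $1/a$ when $T_W$ has constant diagonal. Arguing along subsequences, we see that \emph{the usual factorial contrasts satisfy} (D) \emph{whenever $N\to\infty$}, however unbalanced the design is.

Let $\dL$ denote the L\'evy distance.

\begin{theorem}\label{thm:est}
\leavevmode
\begin{itemize}
\item[a)] There is an absolute constant $C$ such that, for every design, dimension and exchangeable error law,
\[
\E\big[(\widehat\sigma^2-\sigma^2)^2\,\big|\,\sigma\big]\le C\sigma^4/N .
\]
\item[b)] Under {\rm(D)}, for all fixed $L<\infty$ and $\eta>0$,
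\[
\sup\Pb\big(\widehat\kappa\le L,\ \dL(\widehat G,G)>\eta\big)\to0,
\]
where the supremum is over all dimensions and all exchangeable error laws.
\item[c)] Under {\rm(M)}, with or without {\rm(D)}, $\widehat\kappa$ is bounded in probability. Moreover, $\sigma/\sigma_0\to1$ and $\dL(G,G_0)\to0$ in probability.
\end{itemize}
\end{theorem}

In b), an observed quantity takes the place of a moment assumption. By c), under (M) the permutation oracle is asymptotically equivalent to an oracle who knows the error law. If a few small groups dominate $U$, then $G_0$ depends on the shape of that law and not only on $\Sigma$. Theorem~\ref{thm:est} covers this case whenever $n_{\max}\to\infty$.

\subsection{The test}

Since $G$ has mean zero and variance at most one, Cantelli's inequality gives
\begin{equation}\label{eq:cant}
-\sqrt{\beta/(1-\beta)}\le q(\beta)\le\sqrt{(1-\beta)/\beta}.
\end{equation}
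Given a threshold $L$, put
\[
\widehat q(\beta)=\begin{cases}\text{the upper $\beta$-quantile of $\widehat G$},&\widehat\kappa\le L,\\ \sqrt{(1-\beta)/\beta},&\widehat\kappa>L.\end{cases}
\]
For a correction $\gamma\in(0,\alpha)$ define
\begin{equation}\label{eq:test}
\psi_\gamma=\ind\big\{U>\widehat\sigma\,[\widehat q(\alpha-\gamma)+\gamma]\big\},
\end{equation}
and let $\psi_\alpha=0$.

Under $H_0$ the test depends only on the inner products of the errors. Its size $s(\gamma)$ over all dimensions and exchangeable laws is therefore the maximum, over $e_1,\dots,e_N\in\R^N$, of the fraction of assignments of these vectors to the subjects that lead to rejection. This number involves no unknown quantity. In the spirit of maximized tests \citep{dufour}, let
\begin{equation}\label{eq:cal}
\gamma_N=\min\big\{\gamma\in\{\alpha/N,2\alpha/N,\dots,\alpha\}:s(\gamma)\le\alpha\big\},\qquad\varphi_N=\psi_{\gamma_N}.
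\end{equation}
Then $\varphi_N$ is valid by construction. Such a worst-case correction could destroy all power. Our main result says that it is asymptotically free.

\begin{theorem}\label{thm:main}
Assume {\rm(D)}. There are thresholds $L=L_N\to\infty$, depending only on the designs and on $p$, for which the following statements hold.
\begin{itemize}
\item[a)] The test $\varphi_N$ is valid for every $N$, and $\gamma_N\to0$.
\item[b)] It matches the oracle along every sequence of error laws satisfying {\rm(M)}.
\item[c)] For i.i.d.\ errors with finite second moments and $\Sigma\neq0$, its power tends to one whenever $\|T\mu\|^2/\sigma_0\to\infty$.
\end{itemize}
Moreover, for any fixed $L$ and $\gamma\in(0,\alpha)$, the test $\psi_\gamma$ is valid for all sufficiently large $N$.
\end{theorem}

The last statement concerns an explicit resampling test. The sample size from which it is valid depends neither on the dimension nor on the error law.

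\section{The role of the group sizes}\label{sec:sizes}

One might expect infinitely many small groups to reveal as much about a common error law as one large group does. The next theorem shows that they do not.

\begin{theorem}\label{thm:nec}
Consider any sequence of group sizes with $n_i\ge2$ and $N\to\infty$ for which $n_{\max}$ does not tend to infinity. There are contrasts $T_W$ of rank one, a fixed dimension $d$, and fixed centred laws $F,F'$ on $\R^d$ with all moments finite and non-zero covariance, with the following property. Every sequence of tests, randomized or not, that matches the oracle for i.i.d.\ errors from $F$ satisfies
\[
\limsup_{N\to\infty}\ \sup_{\mu:\,T\mu=0}\Pb_{F',\mu}(\text{reject})>\alpha .
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:nec} together give a characterization. For given group sizes, \emph{every sequence of contrasts admits valid tests that match the oracle under} (M) \emph{if and only if $n_{\max}\to\infty$}. This is the condition that distinguishes frameworks (III)--(V) from (I) and (II). The counterexample uses characteristic functions with gaps in their support, the case excluded in identification results such as that of \citet{kot}.

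In two situations the moment condition can be removed altogether. We call the weights \emph{evenly spread} if
\begin{equation}\tag{E}
\max_{u,v}|w_{uv}|\le K\,|W|_2\quad\text{for a constant $K$ that does not depend on $N$.}
\end{equation}
This holds in example (c) of Section~\ref{sec:model} when $a_1$ is fixed and $n_{\max}/\min_in_i$ is bounded.

\begin{theorem}\label{thm:nomom}
In each of the following two cases, there are valid tests that match the oracle along every sequence of dimensions and exchangeable error laws:
\begin{itemize}
\item[a)] $N/a\to\infty$, with arbitrary contrasts;
\item[b)] {\rm(E)} holds and $n_i\ge3$ for all $i$.
\end{itemize}
For $\alpha<1/9$, there are designs with {\rm(E)} and $n_i\equiv2$ for which no such tests exist.
\end{theorem}

Both tests have the form \eqref{eq:test}--\eqref{eq:cal}, with a different $\widehat G$ and without the threshold $L$. In a) we permute a residual matrix, a variant of the residual permutation of \citet{tb}. In b) we estimate all moments of $G$. The third subject is needed because a pair cannot distinguish a positive outlier in one member from a negative outlier in the other.

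\section{Conclusion}\label{sec:concl}

With exchangeable errors and two subjects per group, the usual factorial contrasts can be tested with a distribution-free finite-sample guarantee. Under (M), this has no asymptotic cost relative to the oracle calibration of the quadratic form, in any of the five frameworks and for any covariance spectrum. For general contrasts, a diverging largest group is necessary and sufficient.

Three limitations remain. First, the benchmark is the oracle version of the quadratic-form test, and we do not claim optimality among all statistics. Second, heteroscedastic groups are not covered. Third, the proofs give no rate for $\gamma_N$ or $L_N$ and no efficient way of computing them. The test $\psi_\gamma$ with fixed $L$ and $\gamma$ is easy to simulate, but we have not determined the sample size from which it is valid.

\section{Appendix}

By exchangeability we may apply an independent uniform permutation to the errors and condition on the original ones. Thus $B$ is replaced by $B^\pi$ for a fixed $B\in\cU_N$, and $\sigma$ and $G$ become deterministic. A convergence statement holds uniformly over all dimensions and exchangeable laws once it holds for every sequence of such matrices.

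The coefficients of the residuals form a symmetric matrix with
\begin{equation}\label{eq:R}
\sum_xR_{ux}=0,\qquad\sum_xR_{ux}^2=1,\qquad\sum_x|R_{ux}|\le2,\qquad R_{uu}=\sqrt{1-1/|C|}.
\end{equation}
For given cells, let $(\cR A)_{uv}=\sum_{x,y}R_{ux}R_{vy}A_{xy}$ if $u,v$ lie in different cells, and $(\cR A)_{uv}=0$ otherwise. By the first identity, $\cR A=\cR\widetilde A$. In the conditional model the residual matrix is therefore $\cR B^\pi$.

We use the method of moments for permutation statistics, which for double sums goes back to \citet{daniels}. A \emph{graph} $\Gamma$ is a multigraph without loops or isolated vertices. If it has $v=v(\Gamma)$ vertices and $A$ is a symmetric matrix, put
\[
\hom(\Gamma,A)=\sum_{\phi}\ \prod_{\{s,t\}\text{ edge}}A_{\phi(s)\phi(t)},
\]
where $\phi$ runs over all maps from the vertices to the index set. Let $\inj(\Gamma,A)$ be the same sum over injective maps, and let $(N)_v=N(N-1)\cdots(N-v+1)$.

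\begin{lemma}\label{lem:graph}
Let $A\in\cU_N$ with $\|A\|=1$, and let $\Gamma$ have $k$ edges. Then $|\inj(\Gamma,A)|\le C_k$. If some vertex has degree at least $3$, then $|\inj(\Gamma,A)|\le C_k\max_x\rho_x$, where $\rho_x$ is the Euclidean norm of row $x$ of $A$.
\end{lemma}

\begin{proof}
By M\"obius inversion, $\inj(\Gamma,A)$ is a fixed linear combination of the sums $\hom(\Gamma',A)$, where $\Gamma'$ arises from $\Gamma$ by merging vertices. Such a sum vanishes if $\Gamma'$ has a loop or a vertex of degree one. Merging does not decrease the maximal degree. It thus suffices to bound $\hom(\Gamma',A)$ when all degrees are at least two.

We use a form of the generalized H\"older inequality \citep[cf.][]{finner}: if every summation variable occurs in at least two of the factors $f_e$, then $\sum\prod_e|f_e|\le\prod_e\|f_e\|_{\ell^2}$. Indeed, the sum over one variable $x$ of the factors containing it is at most $\prod(\sum_xf_e^2)^{1/2}$. The new factors have the same $\ell^2$ norms as the old ones, so induction applies.

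Fix the image $x$ of a vertex of maximal degree $r$, and apply this inequality to the remaining variables. We obtain $|\hom(\Gamma',A)|\le\sum_x\rho_x^r\le\max_x\rho_x^{r-2}$, which gives both claims.
\end{proof}

The next lemma has the same flavour as norm preservation by random hashing \citep{ccf}.

\begin{lemma}\label{lem:coll}
Partition the subjects into cells of size at most $5$. Let the coefficients $c(x_1,y_1,\dots,x_k,y_k)\in[-1,1]$ vanish unless two distinct subjects among the arguments share a cell. Then, for all $B\in\cU_N$,
\[
\E\Big(\sum c(x_1,y_1,\dots,x_k,y_k)\prod_{j=1}^kB^\pi_{x_jy_j}\Big)^2\le C_k\frac{\|B\|^{2k}}N .
\]
\end{lemma}

\begin{proof}
Expand the square. A term with a diagonal entry is zero. Any other term defines a graph $\Gamma$ with $2k$ edges on its $v\le4k$ distinct subjects. The expectation of its product of entries is $\inj(\Gamma,B)/(N)_v$, which is $O(\|B\|^{2k}N^{-v})$ by Lemma~\ref{lem:graph}. Only $O(N^{v-1})$ index tuples have $v$ distinct subjects of which two share a cell.
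\end{proof}

Let $\cG_k$ be the set of partitions of the indices $u_1,v_1,\dots,u_k,v_k$ that separate $u_j$ from $v_j$ for each $j$. We regard each partition as a graph with $k$ edges. Expanding the power gives, for symmetric $A$,
\begin{equation}\label{eq:perm}
\E\langle W,A^\pi\rangle^k=\sum_{\Gamma\in\cG_k}\inj(\Gamma,W)\frac{\inj(\Gamma,A)}{(N)_{v(\Gamma)}},
\end{equation}
where graphs with more than $N$ vertices are omitted. For $k=2$ there are two double edges, four paths and one pair of disjoint edges. For $A\in\cU_N$ their injective sums are
\begin{equation}\label{eq:two}
\|A\|^2,\qquad-\|A\|^2,\qquad2\|A\|^2,
\end{equation}
respectively. This yields \eqref{eq:var}.

For i.i.d.\ variables $\xi_u$ and a symmetric kernel $h$, put $S(W,h)=\sum w_{uv}h(\xi_u,\xi_v)$ and $\den(\Gamma,h)=\E\prod_{\{s,t\}}h(\xi_s,\xi_t)$. For bounded $h$,
\begin{equation}\label{eq:iid}
\E S(W,h)^k=\sum_{\Gamma\in\cG_k}\inj(\Gamma,W)\den(\Gamma,h).
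\end{equation}
The kernel is \emph{degenerate} if $\E h(x,\xi_1)=0$ for all $x$. In that case $\E S(W,h)^2=2\|W\|^2\E h^2$.

We regard a matrix in $\cU_m$ as a degenerate kernel on $\{1,\dots,m\}$ with the uniform law. A fixed number of draws with and without replacement from $N$ objects differ by $O(1/N)$ in total variation. Hence, for $A\in\cU_N$ with bounded entries and $\|W\|=1$,
\begin{equation}\label{eq:repl}
\frac{\inj(\Gamma,A)}{(N)_{v(\Gamma)}}=\den(\Gamma,A)+O(N^{-1}),\qquad\E\langle W,A^\pi\rangle^k=\E S(W,A)^k+O(N^{-1}).
\end{equation}

\begin{lemma}\label{lem:mom}
\leavevmode
\begin{itemize}
\item[a)] If $h$ is degenerate and $|h|\le K$, then $\|S(W,h)\|_{L^k}\le\sqrt2\,Kk\|W\|$ for $k\ge2$.
\item[b)] Let $\nu_N$ be laws with $\limsup_N\int x^kd\nu_N\le(Ck)^k$ for all even $k$. Let $\widehat\nu_N$ be random laws with $\int x^kd\widehat\nu_N-\int x^kd\nu_N\to0$ in probability for all $k$. Then $\dL(\widehat\nu_N,\nu_N)\to0$ in probability.
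\end{itemize}
\end{lemma}

\begin{proof}
a) Martingale differences $D_j$ satisfy $\|\sum_jD_j\|_{L^k}^2\le(k-1)\sum_j\|D_j\|_{L^k}^2$ for $k\ge2$ \citep{rio}. Apply this to the differences $D_u=2\sum_{v<u}w_{uv}h(\xi_u,\xi_v)$. Then apply it to each inner sum, revealing $\xi_u$ first.

b) Every subsequence has a further subsequence along which $\nu_N$ converges to a law $\nu$, weakly and with all moments. By Carleman's criterion, $\nu$ is determined by its moments. So every law whose first moments, sufficiently many of them, are close enough to those of $\nu$ is close to $\nu$ in $\dL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
a) Let $Q=R^\top R$, so that $Q_{xx}=1$ and $|Q_{xx'}|\le1$. Then
\[
\|\cR B^\pi\|^2=\sum_{C\ne C'}\ \sum_{x,x'\in C}\ \sum_{y,y'\in C'}Q_{xx'}Q_{yy'}B^\pi_{xy}B^\pi_{x'y'} .
\]
The terms with $(x,y)=(x',y')$ add up to $\|B\|^2$ minus the squared entries within cells. Hence $\|\cR B^\pi\|^2-\|B\|^2$ is a sum of the type in Lemma~\ref{lem:coll} with $k=2$. This proves a). By polarization, we also obtain
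\begin{equation}\label{eq:iso}
N^{-2}\langle\cR B^\pi,\cR A^\pi\rangle=N^{-2}\langle B,A\rangle+O_P(N^{-1/2})
\end{equation}
for $A,B\in\cU_N$ with $|A|_2,|B|_2\le1$.

\medskip
b) We first check that (D) implies
\begin{equation}\label{eq:delta}
\rho b^{-1/2}+M^{-1/2}\to0 .
\end{equation}
If $\rho\le1/n_{\max}$, then $\rho^2\le\rho/n_{\max}$ and $M\ge N/3$. Otherwise $n_{\max}^{-2}<\rho/n_{\max}$, so that $b$ and $M$ both diverge along these indices.

Suppose that the claim fails. Along a subsequence there are then fixed matrices $B\neq0$ for which
\begin{equation}\label{eq:contra}
\liminf\Pb\big(\widehat\kappa\le L,\ \dL(\widehat G,G)>\eta\big)>0 .
\end{equation}
Rescale so that $\|W\|=1$ and $|B|_2=1$. Then $\sigma^2\to2$.

\emph{Step 1: the entries of $B$ are uniformly square integrable.}
For fixed $K$ let $A_{uv}=B_{uv}\ind\{|B_{uv}|>K\}$ and $\tau_N(K)=|A|_2^2$. Then $N^{-2}\langle B,\widetilde A\rangle=\tau_N(K)$ and $|\widetilde A|_2^2\le\tau_N(K)$. Let $1/p+1/p'=1$, and use the cells of size $2$ or $3$. By \eqref{eq:R},
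\[
|\cR A^\pi|_{p'}\le4|A|_{p'}\le4K^{2/p-1}.
\]
Now \eqref{eq:iso}, the identity $\cR\widetilde A^\pi=\cR A^\pi$ and H\"older's inequality give
\[
\tau_N(K)\le4K^{2/p-1}\,\widehat\kappa\,|\widehat B|_2+o_P(1).
\]
By a), $|\widehat B|_2\to1$ in probability. By \eqref{eq:contra}, the probability of $\widehat\kappa\le L$ stays away from zero. Since $\tau_N(K)$ is deterministic, it follows that
\begin{equation}\label{eq:ui}
\limsup_N\tau_N(K)\le4LK^{2/p-1}.
\end{equation}
Write $B=B'+B''$ with $B''=\widetilde A$. By \eqref{eq:centre}, the entries of $B'\in\cU_N$ are bounded by $6K$.

\emph{Step 2: the bounded part.}
From now on $\cR$ refers to the $M$ cells of size $b$. Put $H=\cR (B')^\pi\in\cU_{Mb}$; its entries are bounded by $24K$. Fix $\Gamma\in\cG_k$. Constants in this step may depend on $k$ and $K$.

By \eqref{eq:R}, $\den(\Gamma,H)$ is a linear combination of products of $k$ entries of $(B')^\pi$, with total absolute weight at most $4^k$. Its first two moments therefore change by $O(1/N)$ if the labels $\pi(x)$ are replaced by independent uniform labels $J_x$.

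With independent labels, different cells are independent. So the variance of $\den(\Gamma,H)$ is $O(1/M)$. Up to $O(1/M)$, its mean is
\[
m_\Gamma=\E\prod_{\{s,t\}}\ \sum_{x,y}R_{u_sx}R_{u_ty}B'_{J_xJ_y},
\]
where the subjects $u_s$ lie in distinct cells. There are three cases.
\begin{itemize}
\item If $\Gamma$ has a vertex of degree one, then $m_\Gamma=\den(\Gamma,B')=0$, because $B'$ has zero row sums.
\item Suppose that all degrees equal two, and expand the product. A term has mean zero unless, at each vertex, both edges choose the same subject $x$. Since $\sum_xR_{ux}^2=1$, we get $m_\Gamma=\den(\Gamma,B')$.
\item Otherwise some degree is at least three, and $\inj(\Gamma,W)=O(\rho)$ by Lemma~\ref{lem:graph}. The variables $B'_{J_xJ_y}$ are orthogonal for distinct pairs $\{x,y\}$. For $u,v$ in different cells this gives
\[
\E\Big(\sum_{x,y}R_{ux}R_{vy}B'_{J_xJ_y}-B'_{J_uJ_v}\Big)^2=(2-2R_{uu}R_{vv})|B'|_2^2=\frac2b|B'|_2^2 .
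\]
Replacing the bounded factors one at a time yields $m_\Gamma=\den(\Gamma,B')+O(b^{-1/2})$.
\end{itemize}
By \eqref{eq:iid}, \eqref{eq:repl} and Lemma~\ref{lem:graph},
\[
\E\big[S(W,H)^k\,\big|\,\pi\big]-\E\langle W,(B')^\pi\rangle^k=O_P\big(\rho b^{-1/2}+M^{-1/2}\big).
\]
By \eqref{eq:delta} and Lemma~\ref{lem:mom}, the L\'evy distance between the conditional law of $S(W,H)$ and the law of $\langle W,(B')^\pi\rangle$ tends to zero in probability.

\emph{Step 3: the remainder.}
By \eqref{eq:var}, $\E\langle W,(B'')^\pi\rangle^2\le C\tau_N(K)$ with an absolute constant $C$. By \eqref{eq:R} and Minkowski's inequality, every entry of $\cR(B'')^\pi$ has second moment at most $C\tau_N(K)$. Hence the unconditional second moment of $S(W,\cR(B'')^\pi)$ obeys a bound of the same form.

The laws of two variables $Y,Y'$ have L\'evy distance at most $\{\E(Y-Y')^2\}^{1/3}$. Apply this to the two remainders, conditionally on $\pi$ for the second one, and use Markov's inequality. Letting first $N\to\infty$ and then $K\to\infty$, Step 2 and \eqref{eq:ui} show that the conditional law of $S(W,B^*)$ approaches the law of $\langle W,B^\pi\rangle$ in probability. The latter laws are tight and $\widehat\sigma/\sigma\to1$. Thus $\dL(\widehat G,G)\to0$ in probability, which contradicts \eqref{eq:contra}.

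\medskip
c) Rescale so that $\|W\|=1$ and $\tr(\Sigma^2)=1$, and let $h(x,y)=x^\top y$. For $u,v$ in different cells, \eqref{eq:R} gives $\E\widehat B_{uv}^2=1$ and $\E|\widehat B_{uv}|^p\le(4\kappa)^p$. Entries that involve disjoint cells are independent. Truncation and Chebyshev's inequality therefore give $|\widehat B|_2\to1$ in probability. Hence $\widehat\kappa=O_P(1)$ and $\widehat\sigma/\sigma_0\to1$. By a), also $\sigma/\sigma_0\to1$.

Let $h'$ be obtained from $h\ind\{|h|\le K\}$ by centring in both arguments, and let $h''=h-h'$. Both kernels are degenerate, $|h'|\le4K$ and $\E(h'')^2\le\kappa^pK^{2-p}$. Apply \eqref{eq:perm}, conditionally on the errors, to $A_{uv}=h'(\eps_u,\eps_v)$. Each ratio $\inj(\Gamma,A)/(N)_{v(\Gamma)}$ is a U-statistic with bounded kernel, so it equals $\den(\Gamma,h')+O_P(N^{-1/2})$.

By \eqref{eq:iid} and Lemmas~\ref{lem:graph} and~\ref{lem:mom}, the permutation law of $\langle W,A^\pi\rangle$ approaches the law of $S(W,h')$. The part due to $h''$ has unconditional second moment $2\E(h'')^2$, with or without the permutation. Letting $K\to\infty$ as in Step 3 gives $\dL(G,G_0)\to0$ in probability.
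\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L_N$ be the largest integer $L\le N$ with
\[
\sup\Pb\big(\widehat\kappa\le L,\ \dL(\widehat G,G)>1/L\big)\le1/L .
\]
The value $L=1$ always qualifies, and Theorem~\ref{thm:est}\,b) gives $L_N\to\infty$.

a) Fix $\gamma\in(0,\alpha)$, and let $L$ be either fixed or equal to $L_N$. We claim that
\[
\widehat q(\alpha-\gamma)+\gamma\ge q(\alpha-\gamma/2)+\gamma/2
\]
with probability tending to one, uniformly over all error laws. If $\widehat\kappa>L$, this follows from \eqref{eq:cant}. If $\widehat\kappa\le L$, it holds as soon as $\dL(\widehat G,G)<\gamma/2$. This proves the claim.

The quantile on the right is bounded by \eqref{eq:cant}. By Theorem~\ref{thm:est}\,a), the critical value in \eqref{eq:test} is thus at least $\sigma q(\alpha-\gamma/2)$ with probability tending to one uniformly. This includes the case $\sigma=0$, in which $\widehat\sigma=0$. Since the oracle test keeps its level,
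\[
s(\gamma)\le\alpha-\gamma/2+o(1).
\]
This proves the last statement of the theorem. As $s$ is non-increasing, it also gives $\gamma_N\le\gamma+\alpha/N$ for large $N$. Hence $\gamma_N\to0$.

b) Under (M), Theorem~\ref{thm:est}\,c) gives $\Pb(\widehat\kappa\le L_N)\to1$, and so $\dL(\widehat G,G)\to0$ in probability. With probability tending to one,
\[
q(\alpha+\eta)-\eta/2\le\widehat q(\alpha-\gamma_N)+\gamma_N\le q(\alpha-\eta)+\eta/2 .
\]
By \eqref{eq:cant} and Theorem~\ref{thm:est}\,a), the critical value of $\varphi_N$ then lies between the two critical values in \eqref{eq:match}, again with probability tending to one. None of these three values depends on $\mu$.

c) We may assume that the errors are centred. By \eqref{eq:cant} and the choice of $L_N$, $\widehat q(\alpha-\gamma_N)=O_P(1)$. Also $\E\widehat\sigma^2\le2\sigma_0^2$. So the critical value is $O_P(\sigma_0)$, and so is the last term in \eqref{eq:dec}. With $D=\diag(1/n_i)$ we have $\|T_WDT_W\|\le\|W\|$. The linear term in \eqref{eq:dec} therefore has variance
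\[
4\theta^\top(T_WDT_W\otimes\Sigma)\theta\le4\|\theta\|^2\|W\|\|\Sigma\|\le3\|\theta\|^2\sigma_0 .
\]
If $\|\theta\|^2/\sigma_0\to\infty$, all three quantities are $o_P(\|\theta\|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Pass to a subsequence along which $n_{\max}<\ell$ for a fixed integer $\ell\ge3$. Then $a\to\infty$. After passing to a further subsequence and relabelling, groups $1,\dots,\ell$ have the same fixed size $n$. Put
\[
c_j=\ell^j\ \ (j<\ell),\qquad c_\ell=-\sum_{j<\ell}c_j,\qquad c_j=0\ \ (j>\ell),\qquad T_W=\frac{cc^\top}{\|c\|^2}.
\]
The statistic $U$ is then a fixed function of the first $\ell$ groups. For $z\in\mathbb Z^\ell$,
\begin{equation}\label{eq:lac}
0<\sum_j|z_j|<\ell\quad\text{implies}\quad\Big|\sum_jz_jc_j\Big|\ge\ell .
\end{equation}
Indeed, the sum equals $\sum_{j<\ell}(z_j-z_\ell)\ell^j$. Its coefficients are smaller than $\ell$ in absolute value and do not all vanish. So it is a non-zero multiple of $\ell$.

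\emph{Step 1: two laws with the same within-group differences.}
Choose an even Schwartz probability density $f$ whose Fourier transform $\widehat f$ is non-negative and supported in $[-1,1]$. For example, let $\widehat f$ be the normalized self-convolution of a smooth, even, non-negative bump. Define
\[
f_\pm(x)=f(x)\Big[1+\frac1{2\ell}\Big(\pm\cos(c_1x)+\sum_{j=2}^\ell\cos(c_jx)\Big)\Big].
\]
These are even Schwartz probability densities, and each is at most three times the other. The transform $\widehat f_\pm$ is a combination of $\widehat f$ and its shifts by $c_j$ and $-c_j$. All coefficients are positive, except those of the two shifts belonging to $c_1$ in $\widehat f_-$.

The joint law of the differences within a group of size $m<\ell$ is determined by $\prod_{u\le m}\widehat f_\pm(s_u)$ on the hyperplane $\sum_us_u=0$. Expand this product. A term with total shift $\sum_jz_jc_j$ vanishes on the hyperplane unless this shift is at most $m$ in absolute value. By \eqref{eq:lac}, this forces $z=0$. In particular, the shifts belonging to $c_1$ occur an even number of times. Hence the differences have the same law under $f_+$ and $f_-$.

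\emph{Step 2: the null laws of $U$ differ.}
On $\R^{\ell n}$, the kernel of $W$ consists of the groupwise constant vectors whose group values $m_j$ satisfy $\sum_jc_jm_j=0$. Let $V$ be its orthogonal complement, and let $g_\pm$ be the density of the projection of the error vector onto $V$. It is a Schwartz function. With positive constants that do not depend on the sign,
\[
g_\pm(0)=C\int_{\sum c_jm_j=0}\ \prod_{j=1}^\ell f_\pm(m_j)^n\,dm=C'\int_\R\ \prod_{j=1}^\ell\widehat f_\pm^{\,*n}(sc_j)\,ds .
\]
Expand the last integrand. For $f_+$ all terms are non-negative, and for $f_-$ some of them change sign. One that changes sign uses the shift $c_j$ exactly once in the $j$th factor, for every $j$, and no other shift. It is a positive multiple of $\prod_j\widehat f^{\,*n}((s-1)c_j)$, which has a positive integral. Thus $g_-(0)<g_+(0)$.

The form $U$ is non-degenerate on $V$. The stationary phase formula for a quadratic phase and a Schwartz amplitude gives
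\[
\tau^{\dim V/2}\,\E_\pm e^{i\tau U}\to C''g_\pm(0)\qquad(\tau\to\infty),
\]
with $C''\ne0$ depending only on $W$. So the two laws of $U$ differ. We can therefore name the two densities $f_0,f_0'$ and find $x\in\R$ and $\beta\in(0,1)$ with
\[
\Pb_{f_0}(U>x)<\beta<\Pb_{f_0'}(U>x).
\]

\emph{Step 3: moving the discrepancy to the level $\alpha$.}
For $t\ge0$ let $\zeta$ have $\lfloor t\rfloor+1$ independent Bernoulli coordinates. The first $\lfloor t\rfloor$ have parameter $1/2$, and the last has parameter $(t-\lfloor t\rfloor)/2$. Let $Y_t$ be the statistic $U$ computed from i.i.d.\ copies of $\zeta$. It is a sum of independent centred contributions, one for each coordinate. Its law has finite support and is continuous in $t$ in total variation.

The variable $Y_1$ has positive variance, hence an atom $y_0>0$. Each coordinate can contribute zero, so $y_0$ is an atom of $Y_t$ for every $t>0$. The continuous function
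\[
t\mapsto\Pb(Y_t>y_0)+\beta\,\Pb(Y_t=y_0)
\]
vanishes at $0$ and tends to $1/2$ by the central limit theorem. Choose $t>0$ at which it equals $\alpha$.

Let $F$ and $F'$ be the laws of $(\xi,\sqrt s(\zeta-\E\zeta))$, where $\xi$ is independent of $\zeta$ and has density $f_0$ or $f_0'$, respectively. The statistic is now the sum of the statistic of Step 2 and an independent copy of $sY_t$. Put $y=sy_0+x$. As $s\to\infty$,
\[
\Pb_F(U>y)\to\Pb(Y_t>y_0)+\Pb(Y_t=y_0)\Pb_{f_0}(U>x)<\alpha,
\]
and the corresponding limit for $F'$ exceeds $\alpha$. Fix a large $s$. By right-continuity there is $y'>y$ such that, under $H_0$,
\begin{equation}\label{eq:gap}
\Pb_F(U>y)<\alpha<\Pb_{F'}(U>y').
\end{equation}

\emph{Step 4: conclusion.}
The law $F$ satisfies (M). By Theorem~\ref{thm:est}\,c) and \eqref{eq:gap}, for small $\eta$ we have $\sigma[q(\alpha-\eta)+\eta]<y'$ with $F$-probability tending to one. Tests $\varphi_N$ that match the oracle under $F$ therefore satisfy
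\[
\omega_N:=\sup_\mu\Pb_{F,\mu}(\varphi_N=0,\ U>y')\to0 .
\]
Set $\mu_1=\dots=\mu_\ell=0$, and draw the other means independently and uniformly from a large cube. Then $H_0$ holds. As the cube grows, the first observation of each remaining group becomes, in total variation, uniform on the cube and independent of the differences in that group. By Step 1 we can choose the cube so large that the joint laws of the remaining groups under $F$ and $F'$ differ by at most $1/N$.

On the first $\ell$ groups, the likelihood ratio is at most $3^{\ell n}$. Averaged over the means, we obtain
\[
\Pb_{F'}(\varphi_N=1)\ge\Pb_{F'}(U>y')-3^{\ell n}\omega_N-1/N .
\]
By \eqref{eq:gap}, the limit of the right-hand side exceeds $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nomom}]
For a) and b) it suffices to construct $\widehat G$ from residual matrices so that $\dL(\widehat G,G)\to0$ in probability for every sequence of non-zero $B\in\cU_N$. We then use its upper quantiles in \eqref{eq:test}--\eqref{eq:cal}, and the arguments for Theorem~\ref{thm:main}\,a) and b) apply to all error laws.

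\medskip
a) Split the groups into at most $a+\sqrt N$ cells, each of size at most $2\lceil\sqrt N\rceil$. Let $H=\cR B^\pi\in\cU_N$ be the residual matrix. Let $\widehat G$ be the conditional law of $\langle W,H^{\pi'}\rangle/\widehat\sigma$ for a new uniform permutation $\pi'$. Rescale so that $\|W\|=1$ and $|B|_2=1$.

For $u\in C$ and $v\in C'\neq C$, we have $H_{uv}-B^\pi_{uv}=\sum_{x\in C,y\in C'}c_{xy}B^\pi_{xy}$, where
\[
\sum|c_{xy}|\le5,\qquad\sum c_{xy}^2=2-2R_{uu}R_{vv}\le\frac2{|C|}+\frac2{|C'|}.
\]
By \eqref{eq:two}, the entries of $B^\pi$ have bounded second moments, and the mixed moments for distinct pairs are $O(1/N)$. Pairs within cells make up a fraction $O(N^{-1/2})$ of all pairs. Averaging over $u,v$ gives
\[
\E|H-B^\pi|_2^2=O\big(a/N+N^{-1/2}\big)\to0 .
\]
By \eqref{eq:var}, the conditional second moment of $\langle W,(H-B^\pi)^{\pi'}\rangle$ tends to zero in probability. Together with $\widehat\sigma/\sigma\to1$, this gives $\dL(\widehat G,G)\to0$.

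\medskip
b) Split the groups into cells of size $3$, $4$ or $5$, and let $H=\cR B^\pi$. This time rescale so that $|W|_2=1$ and $\|B\|=1$. Then $\sigma^2\to2$, and the entries of $W$ are bounded by $K$. For a subject $x$ in a cell of size $m\geq3$ and for $r\ge2$,
\[
\lambda_r(m):=\sum_uR_{ux}^r=\frac{(m-1)^r+(-1)^r(m-1)}{\{m(m-1)\}^{r/2}}>0 .
\]
Let $m_u$ be the size of the cell containing $u$. For a graph $\Gamma$ whose degrees are all at least two, define
\[
\widehat I(\Gamma)=\sum_\phi\ \prod_{s}\lambda_{\deg s}(m_{\phi(s)})^{-1}\prod_{\{s,t\}}H_{\phi(s)\phi(t)},
\]
where $\phi$ sends the vertices to subjects in pairwise different cells.

Expand the entries of $H$. At a vertex of degree $r$ placed in the cell $C$, the incident edges choose subjects $x_1,\dots,x_r\in C$ with coefficient $\sum_{u\in C}\prod_jR_{ux_j}/\lambda_r(|C|)$. This coefficient is bounded, and it equals one if all $x_j$ coincide. The terms in which they coincide at every vertex add up to $\inj(\Gamma,B^\pi)=\inj(\Gamma,B)$, minus the injective maps that put two vertices into one cell. Lemma~\ref{lem:coll} therefore gives
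\[
\widehat I(\Gamma)=\inj(\Gamma,B)+O_P(N^{-1/2}).
\]

In \eqref{eq:perm} with $A=B$, the factors $\inj(\Gamma,W)/(N)_{v(\Gamma)}$ are bounded by $K^k$. If $\Gamma$ has a vertex of degree one, then $\den(\Gamma,W)=0$ and the factor is $O(1/N)$. By Lemma~\ref{lem:graph} and Theorem~\ref{thm:est}\,a),
\[
\widehat m_k:=\widehat\sigma^{-k}\sum_{\substack{\Gamma\in\cG_k\\ \text{all degrees}\ge2}}\frac{\inj(\Gamma,W)\,\widehat I(\Gamma)}{(N)_{v(\Gamma)}}=\int x^kdG+o_P(1).
\]
Moreover, $\langle W,B^\pi\rangle=\langle B,W^{\pi^{-1}}\rangle$. We may thus exchange the two matrices in \eqref{eq:repl} and Lemma~\ref{lem:mom}\,a), which gives $\limsup\int x^kdG\le(Kk)^k$ for even $k$.

Enumerate the laws $\nu$ with finitely many rational atoms and rational weights. Let $\widehat G$ be the first one for which
\[
\Delta(\nu)=\sum_{k\ge1}2^{-k}\min\Big\{1,\Big|\int x^kd\nu-\widehat m_k\Big|\Big\}
\]
is within $1/N$ of its infimum over this family. Since $G$ has finite support, that infimum is at most $\Delta(G)=o_P(1)$. Hence all moments of $\widehat G$ approach those of $G$, and Lemma~\ref{lem:mom}\,b) applies.

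\medskip
\emph{Two subjects per group.}
Let $d=1$, $n_i\equiv2$, and let $a$ be a multiple of three. Put $c=(2,-1,-1,2,-1,-1,\dots)^\top$ and $T_W=cc^\top/\|c\|^2$. Then (E) holds. Let the errors be a uniform permutation of
\[
e=(1,-1,0,\dots,0)\qquad\text{or of}\qquad e'=(1,1,0,\dots,0).
\]
Multiply $W$ by $2\|c\|^2$. If the non-zero errors lie in groups $i\ne r$, the null value of $U$ is $-c_ic_r$ under $e$ and $c_ic_r$ under $e'$. Under $e$, all values of the permutation statistic are at most $2$, and $\sigma\to2$. Tests that match the oracle under $e$ therefore satisfy
\[
\omega_N:=\sup_\mu\Pb_{e,\mu}(\varphi_N=0,\ U>3)\to0 .
\]

Now use the errors $e'$, and draw $\mu$ uniformly from a large ball in $\{c^\top\mu=0\}$. Let $\Omega$ be the event that the non-zero errors lie in different groups $i,r$ with $c_i=c_r=2$. Then $\Pb(\Omega)\to1/9$, and $U=4$ on $\Omega$.

In group $r$, write the errors $(1,0)$ as $(1,1)+(0,-1)$. On $\Omega$ the data are thus those generated by the errors $e$ and the mean $\mu+\iota_r$, where $\iota_r$ is the $r$th unit vector. Since $c^\top(\iota_r-\iota_1)=0$, the laws of $\mu+\iota_r$ and $\mu+\iota_1$ differ by at most $1/N$ in total variation if the ball is large enough. The mean $\mu+\iota_1$ is independent of the errors. Consequently,
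\[
\Pb_{e'}(\varphi_N=0,\ \Omega)\le\omega_N+1/N .
\]
The average null rejection probability under $e'$ is at least $1/9-o(1)$, so the tests cannot be valid for $\alpha<1/9$.
\end{proof}

\end{document}
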